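\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]

\def \E{\mathbb{E}}
\def \F{\mathbb{F}}
\def \N{\mathbb{N}}
\def \P{\mathbb{P}}
\def \R{\mathbb{R}}
\def \B{{\mathcal B}}
\def \Ec{{\mathcal E}}
\def \tEc{{\widetilde{\mathcal E}}}
\def \Fc{{\mathcal F}}
\def \Sc{{\mathcal S}}

\title{Optimal Equilibria for Multi-dimensional Stopping\\ under Decreasing Impatience: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

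\begin{document}
\maketitle

\begin{abstract}
We revisit the stopping of a continuous strong Markov process in $\R^d$ under a log sub-additive discount function. Huang and Wang proved that, among the finely closed equilibria that differ from their closures by a semipolar set, one dominates all the others at every state. They assume Hunt's hypothesis, a reference measure, and a discounted payoff that has an integrable supremum and vanishes at infinity. We give a short proof of their theorem, which does not need the reference measure. Instead of constructing a sequence of better and better equilibria, we repeatedly postpone a stopping time.
\end{abstract}

\section{Introduction}
An agent who discounts non-exponentially may wish tomorrow to abandon the stopping rule he finds best today. Strotz \cite{Strotz} advises him to consider only the plans that his future selves will respect, now called {\it equilibria}, and then to select the best of these. Huang and Zhou \cite{HZ19, HZ20} made the selection precise: an equilibrium is {\it optimal} if no other equilibrium has a larger value at any state. For log sub-additive discount functions, they obtained optimal equilibria in discrete time and for one-dimensional diffusions.

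The multi-dimensional result is due to Huang and Wang \cite[Theorem 4.1]{HW}. It concerns the class $\tEc$ of finely closed equilibria $R$ for which $\overline R\setminus R$ is semipolar. Under Hunt's hypothesis, the existence of a reference measure, and integrability and decay conditions on the payoff, it asserts that some $R_\star\in\tEc$ is optimal among $\tEc$ and satisfies $\overline{R_\star}=\bigcap_{R\in\tEc}\overline R$.

Because the closure of an equilibrium need not be an equilibrium, the proof in \cite{HW} is carried out inside $\tEc$. It imports from \cite{HZ20} an inequality for the intersection of two sets, repairs the intersection of two equilibria by removing a polar set, and checks that the result lies in $\tEc$ again. Repeating this produces a decreasing sequence of equilibria. Their intersection is handled by a convergence lemma for hitting times of finely closed sets, and is then repaired in its turn.

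The purpose of this paper is to show that none of these intermediate equilibria is needed. An equilibrium is defined by two inequalities, one inside the stopping region and one outside. We keep only the outer one, and call a closed set that satisfies it a {\it semi-equilibrium}. Postponing any stopping time until the next visit to a semi-equilibrium cannot lower the expected payoff (Lemma~\ref{lem:delay}). Now list countably many semi-equilibria, each one infinitely often, and wait for them in turn. The expected payoff never decreases, and on every path the successive times increase to the entry time of the intersection. It follows in a single step that there is a smallest semi-equilibrium (Proposition~\ref{prop:smallest}). No potential theory is involved up to this point. Removing one polar set from this smallest set then gives $R_\star$; see Theorem~\ref{thm:main}. The conclusion of \cite[Theorem 4.1]{HW} is obtained in full, under the same hypotheses minus the reference measure.

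\subsection{Related Developments}
The work closest to ours is \cite{HZ20} and \cite{HW}. The principle that smaller equilibria are better, so that one should intersect them all, comes from \cite{HZ19, HZ20}. Lemma~\ref{lem:delay} is the computation of \cite[Lemma 3.1]{HZ20}, performed at an arbitrary stopping time. Alternating visits to {\it two} closed sets appear in the proof of \cite[Proposition 4.1]{HZ20}, where a difference of two values is estimated recursively and a remainder is shown to vanish. Our contribution is to visit countably many sets in one sequence and to follow the expected payoff itself, which is monotone and leaves no remainder. The scheme is analogous to the method of cyclic projections \cite{Halperin}. The reduction to a countable family and the final removal of a polar set are taken from \cite{HW}; see the proof of Theorem 4.1 and Proposition 4.1 there. Everything we use from \cite{HZ19, HZ20, HW} is proved below.

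The outer inequality alone defines the {\it mild} equilibria of Bayraktar, Zhang, and Zhou \cite[Definition 1.2]{BZZ}, in a setting where the inner one is automatic. For continuous-time Markov chains, they reach the smallest mild equilibrium through an increasing iteration. Recently, Wang and Zhou \cite{WZ} used a decreasing sequence of closed sets satisfying the outer inequality to construct {\it weak} equilibria, a different notion, for multi-dimensional diffusions on a finite horizon. Versions of our Corollary~\ref{coro:smaller} also appear as \cite[Lemma 2.3]{BZZ} and \cite[Lemma 3.3]{WZ}. Results in all these papers are cited by their numbers in the arXiv versions.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} fixes the model and the class $\tEc$. Section~\ref{sec:semi} finds the smallest semi-equilibrium, and Section~\ref{sec:main} turns it into an optimal equilibrium. Appendix~\ref{sec:appendix} recalls the proof of a textbook fact on irregular points.


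\section{The Setup and Preliminaries}\label{sec:setup}
The model is that of \cite{HW}. Write $\B$ for the Borel subsets of $\R^d$. Let $X$ be a time-homogeneous strong Markov process, realized as the coordinate process on $C([0,\infty);\R^d)$, with shift operators $(\theta_t)_{t\ge0}$. Its law when started at $x$ is $\P^x$, with expectation $\E^x$. We follow the usual conventions of \cite[Chapter I]{BG}. In particular, stopping times refer to the universally augmented, right-continuous filtration of $X$, and $x\mapsto\E^x[H]$ is Borel whenever $H\ge0$ is measurable with respect to $\Fc^X_\infty:=\sigma(X_t:t\ge0)$.

The payoff function $f:\R^d\to[0,\infty)$ is continuous. The discount function $\delta:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$. Throughout, $\delta$ is log sub-additive:
\begin{equation}\label{DI}
\delta(s)\delta(t)\le\delta(s+t),\quad\forall s,t\ge0.
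\end{equation}
We denote the discounted payoff by
\[
Z_t:=\delta(t)f(X_t)\quad\hbox{for $t<\infty$},\qquad Z_\infty:=0.
\]

\begin{Assumption}\label{asm:Z}
For all $x\in\R^d$, $\E^x[\sup_{t\ge0}Z_t]<\infty$, and $Z_t\to0$ $\P^x$-a.s.\ as $t\to\infty$.
\end{Assumption}

Under this assumption, our convention for $Z_\infty$ agrees a.s.\ with the convention $Z_\infty=\limsup_{t\to\infty}Z_t$ of \cite{HW}, and $Z$ is a.s.\ continuous on $[0,\infty]$. By dominated convergence, for any random times $\sigma_n$ and $\sigma$,
\begin{equation}\label{DCT}
\sigma_n\to\sigma\ \hbox{in $[0,\infty]$}\quad\Longrightarrow\quad\E^x[Z_{\sigma_n}]\to\E^x[Z_\sigma],\quad\forall x\in\R^d.
\end{equation}

\subsection{Equilibria}
Suppose that the future selves of an agent stop on $R\in\B$. At state $x$, he receives $f(x)$ by stopping, while continuing is worth
\[
J(x,R):=\E^x[Z_{\rho_R}],\quad\hbox{where}\quad\rho_R:=\inf\{t>0:X_t\in R\}.
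\]

\begin{Definition}
A set $R\in\B$ is an equilibrium, written $R\in\Ec$, if
\begin{equation}\label{equilibrium}
J(x,R)\le f(x)\quad\forall x\in R,\qquad\hbox{and}\qquad J(x,R)\ge f(x)\quad\forall x\notin R.
\end{equation}
Its value is $V(x,R):=f(x)\vee J(x,R)$. A member $R$ of a class $\Ec'\subseteq\Ec$ is optimal among $\Ec'$ if $V(x,R)\ge V(x,T)$ for all $T\in\Ec'$ and $x\in\R^d$.
\end{Definition}

Condition \eqref{equilibrium} spells out the fixed-point equation $\Theta(R)=R$ used in \cite{HW}, where
\[
\Theta(R):=\{J(\cdot,R)<f\}\cup\big(R\cap\{J(\cdot,R)=f\}\big)
\]
is the best-response operator of Huang and Nguyen-Huu \cite{HN}.

\subsection{The Class $\tEc$}
Let $R\in\B$. A point $x$ is {\it regular} to $R$ if $\rho_R=0$ $\P^x$-a.s., and $R^r$ denotes the set of such points. The set $R$ is {\it finely closed} if $R^r\subseteq R$, {\it thin} if $R^r=\emptyset$, and {\it semipolar} if it is a countable union of thin sets. It is {\it polar} if $\rho_R=\infty$ $\P^x$-a.s.\ for every $x$. With $\overline R$ the Euclidean closure of $R$, the class studied in \cite{HW} is
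\[
\tEc:=\{R\in\Ec:\ R\ \hbox{is finely closed and}\ \overline R\setminus R\ \hbox{is semipolar}\}.
\]
By definition, polar sets are semipolar, and their Borel subsets are polar. Moreover, for Borel sets $R\subseteq T$ we have $\rho_T=\rho_R\wedge\rho_{T\setminus R}$, so that
\begin{equation}\label{polar}
T\setminus R\ \hbox{is polar}\quad\Longrightarrow\quad J(\cdot,R)=J(\cdot,T).
\end{equation}


\section{The Smallest Semi-equilibrium}\label{sec:semi}
In this section we deal only with closed sets, and only with the second half of \eqref{equilibrium}.

\begin{Definition}
A semi-equilibrium is a closed set $F\subseteq\R^d$ such that $J(x,F)\ge f(x)$ for all $x\notin F$. The collection of semi-equilibria is denoted by $\Sc$.
\end{Definition}

Note that $\R^d\in\Sc$. For a closed set $F$ and a stopping time $\sigma$, consider the stopping times
\[
\tau_F(\sigma):=\inf\{t\ge\sigma:X_t\in F\}\qquad\hbox{and}\qquad\tau_F:=\tau_F(0),
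\]
with $\inf\emptyset=\infty$. As $F$ is closed, $X_{\tau_F(\sigma)}\in F$ whenever $\tau_F(\sigma)<\infty$. Under $\P^x$, we have $\tau_F=0$ if $x\in F$, and $\tau_F=\rho_F$ if $x\notin F$. Hence, for closed $F$,
\begin{equation}\label{S iff}
F\in\Sc\quad\Longleftrightarrow\quad\E^x[Z_{\tau_F}]\ge f(x),\quad\forall x\in\R^d.
\end{equation}

That is, waiting for $F$ is at least as good as stopping at time $0$. Thanks to \eqref{DI}, it is then at least as good from any later time.

\begin{Lemma}\label{lem:delay}
For any $F\in\Sc$, stopping time $\sigma$, and $x\in\R^d$, we have $\E^x[Z_{\tau_F(\sigma)}]\ge\E^x[Z_\sigma]$.
\end{Lemma}

\begin{proof}
On $\{\sigma<\infty\}$, we have $\tau_F(\sigma)=\sigma+\tau_F\circ\theta_\sigma$, so \eqref{DI} and $f\ge0$ give $Z_{\tau_F(\sigma)}\ge\delta(\sigma)\,(Z_{\tau_F}\circ\theta_\sigma)$. By the strong Markov property and \eqref{S iff},
\[
\E^x[Z_{\tau_F(\sigma)}]\ge\E^x\big[1_{\{\sigma<\infty\}}\,\delta(\sigma)\,\E^{X_\sigma}[Z_{\tau_F}]\big]\ge\E^x\big[1_{\{\sigma<\infty\}}\,\delta(\sigma)f(X_\sigma)\big]=\E^x[Z_\sigma].\qedhere
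\]
\end{proof}

\begin{Corollary}\label{coro:smaller}
Under Assumption~\ref{asm:Z}, if $F\in\Sc$ and $G\supseteq F$ is closed, then $J(\cdot,F)\ge J(\cdot,G)$.
\end{Corollary}

\begin{proof}
For $s>0$, the inclusion $F\subseteq G$ gives $\tau_F(\tau_G(s))=\tau_F(s)$. Thus $\E^x[Z_{\tau_F(s)}]\ge\E^x[Z_{\tau_G(s)}]$ by Lemma~\ref{lem:delay}. As $s\downarrow0$, we have $\tau_F(s)\downarrow\rho_F$ and $\tau_G(s)\downarrow\rho_G$, and \eqref{DCT} applies.
\end{proof}

The next result is the heart of the proof.

\begin{Proposition}\label{prop:smallest}
Under Assumption~\ref{asm:Z}, the set $F_\star:=\bigcap_{F\in\Sc}F$ belongs to $\Sc$.
\end{Proposition}

\begin{proof}
The set $F_\star$ is closed. Since $\R^d$ has a countable base, countably many of the open sets $F^c$, $F\in\Sc$, already cover $F_\star^c$. We can therefore write $F_\star=\bigcap_{n\ge1}F_n$ with $F_n\in\Sc$, and arrange that {\it every set in the sequence $(F_n)$ occurs in it infinitely often}. Define
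\[
\sigma_0:=0,\qquad\sigma_n:=\tau_{F_n}(\sigma_{n-1})\quad\hbox{for $n\ge1$}.
\]
These stopping times increase to a limit $\sigma_\infty$. We claim that $\sigma_\infty=\tau_{F_\star}$ on every path.

As $F_\star\subseteq F_n$, the bound $\sigma_{n-1}\le\tau_{F_\star}$ implies $\sigma_n\le\tau_{F_\star}$. Hence $\sigma_\infty\le\tau_{F_\star}$, which settles the claim if $\sigma_\infty=\infty$. Suppose that $\sigma_\infty<\infty$. For each $k$, we have $X_{\sigma_n}\in F_n=F_k$ for infinitely many $n$. Since the path is continuous and $F_k$ is closed, $X_{\sigma_\infty}\in F_k$. Thus $X_{\sigma_\infty}\in F_\star$, so $\tau_{F_\star}\le\sigma_\infty$ and the claim holds.

By Lemma~\ref{lem:delay} and \eqref{DCT}, for every $x\in\R^d$,
\[
f(x)=\E^x[Z_{\sigma_0}]\le\E^x[Z_{\sigma_1}]\le\E^x[Z_{\sigma_2}]\le\dots\le\lim_{n\to\infty}\E^x[Z_{\sigma_n}]=\E^x[Z_{\tau_{F_\star}}].
\]
In view of \eqref{S iff}, $F_\star\in\Sc$.
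\end{proof}


\section{An Optimal Equilibrium among $\tEc$}\label{sec:main}

\subsection{Hunt's Hypothesis}
The set $F_\star$ may violate the first half of \eqref{equilibrium}, but only at points that are not regular to it. The following hypothesis, also imposed in \cite{HW}, allows us to discard such points.

\begin{Assumption}[Hunt's hypothesis]\label{asm:Hunt}
Every semipolar Borel set is polar.
\end{Assumption}

We combine it with a classical fact, \cite[Proposition II.3.3]{BG}, which is likewise quoted in \cite[Remark 4.1]{HW}. To make plain that it requires no reference measure, we recall a proof in Appendix~\ref{sec:appendix}.

\begin{Lemma}\label{lem:irregular}
For any closed $F\subseteq\R^d$, the set $F\setminus F^r$ is Borel and semipolar.
\end{Lemma}

\subsection{The Main Result}

\begin{Theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let Assumptions~\ref{asm:Z} and \ref{asm:Hunt} hold. Then
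\[
R_\star:=\{x\in F_\star:\ J(x,F_\star)\le f(x)\}
\]
belongs to $\tEc$, and $J(x,R_\star)\ge J(x,R)$ for all $R\in\tEc$ and $x\in\R^d$. In particular, $R_\star$ is optimal among $\tEc$. Furthermore,
\[
\overline{R_\star}=F_\star=\bigcap_{R\in\tEc}\overline R.
\]
\end{Theorem}

\begin{proof}
We first show that $R_\star\in\tEc$. As $F_\star$ is closed and the paths are continuous, $\rho_{F_\star}=\lim_n\tau_{F_\star}(1/n)$ is $\Fc^X_\infty$-measurable. Hence $J(\cdot,F_\star)$ is Borel, and $R_\star\in\B$. A point $x$ regular to $F_\star$ lies in the closed set $F_\star$ and satisfies $J(x,F_\star)=f(x)$. Therefore
\[
(R_\star)^r\subseteq(F_\star)^r\subseteq R_\star\subseteq\overline{R_\star}\subseteq F_\star.
\]
This shows that $R_\star$ is finely closed. It also shows that $\overline{R_\star}\setminus R_\star$ and $F_\star\setminus R_\star$ lie in $F_\star\setminus(F_\star)^r$, so both are polar by Lemma~\ref{lem:irregular} and Assumption~\ref{asm:Hunt}. By \eqref{polar},
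\begin{equation}\label{same J}
J(\cdot,R_\star)=J(\cdot,F_\star).
\end{equation}
By the definition of $R_\star$, this function is at most $f$ on $R_\star$ and exceeds $f$ on $F_\star\setminus R_\star$. By Proposition~\ref{prop:smallest}, it is at least $f$ outside $F_\star$. Thus $R_\star$ satisfies \eqref{equilibrium}, and $R_\star\in\tEc$.

Now take any $R\in\tEc$. By Assumption~\ref{asm:Hunt} and \eqref{polar}, $J(\cdot,\overline R)=J(\cdot,R)$. This function is at least $f$ outside $R$, and a fortiori outside $\overline R$. Hence $\overline R\in\Sc$, and so $F_\star\subseteq\overline R$. From \eqref{same J}, Proposition~\ref{prop:smallest}, and Corollary~\ref{coro:smaller}, we get
\[
J(\cdot,R_\star)=J(\cdot,F_\star)\ge J(\cdot,\overline R)=J(\cdot,R),
\]
and thus $V(\cdot,R_\star)\ge V(\cdot,R)$. Finally, $\overline{R_\star}\subseteq F_\star\subseteq\bigcap_{R\in\tEc}\overline R\subseteq\overline{R_\star}$, where the last inclusion holds because $R_\star\in\tEc$.
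\end{proof}

\begin{Remark}
In \cite{HW}, the reference measure guarantees that $\Theta(R)$ is Borel for the possibly non-closed sets $R$ that arise in the recursion. Here $R_\star=\Theta(F_\star)$, so $\Theta$ is applied only once, and to a closed set. This is why the assumption can be dropped.
\end{Remark}


\appendix
\section{Proof of Lemma~\ref{lem:irregular}}\label{sec:appendix}
The argument is standard. It uses the approximation theorem for hitting times \cite[Theorem I.10.19]{BG}: for any $A\in\B$ and $x\in\R^d$, there are compact sets $K_n\subseteq A$, which may depend on $x$, such that $\rho_{K_n}\downarrow\rho_A$ $\P^x$-a.s.

As $F$ is closed, $\rho_F$ is $\Fc^X_\infty$-measurable, so $\varphi(x):=\E^x[e^{-\rho_F}]$ is Borel. Since $F^r=\{\varphi=1\}$, the set $F\setminus F^r$ is the union of the Borel sets $A_k:=F\cap\{\varphi\le1-1/k\}$, $k\ge1$. It remains to show that each $A_k$ is thin.

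Suppose that $x$ is regular to $A_k$. Choose compact sets $K_n\subseteq A_k$ with $\rho_{K_n}\downarrow0$ $\P^x$-a.s., and set $\eta_n:=\inf\{t>\rho_{K_n}:X_t\in F\}$. Under $\P^x$, the path visits $A_k\subseteq F$ at arbitrarily small positive times, so $\eta_n\to0$ a.s.\ and $\E^x[e^{-\eta_n}]\to1$. On the other hand, $X_{\rho_{K_n}}\in K_n\subseteq A_k$ on $\{\rho_{K_n}<\infty\}$, and the strong Markov property gives
\[
\E^x[e^{-\eta_n}]=\E^x\big[1_{\{\rho_{K_n}<\infty\}}\,e^{-\rho_{K_n}}\varphi(X_{\rho_{K_n}})\big]\le1-1/k,\quad\forall n\in\N.
\]
This is a contradiction, so $A_k$ has no regular point. \qed


\end{document}
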